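# Landscape fluctuation sets the energy of local minima in quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can the outcome of training a quantum neural network be read off from randomly initialized circuits? Zhang, Zhu and Wang proposed a heuristic predictor: the standard deviation of the cost times $\sqrt{2M_{\rm eff}}$, where $M_{\rm eff}$ is the rank of the quantum Fisher information. In this work, we turn this heuristic into a guarantee for random Hamiltonians. For every circuit with independent Pauli rotations and every Hamiltonian with Gaussian couplings, we construct a regularized cost whose local minima all lie at least $\sqrt{2M_*}$ standard deviations below the mean energy, up to an explicit error. The dimension $M_*$ is defined by an average over random initializations. For Hamiltonians with a random eigenbasis, the relevant dimension is a soft rank of the Fisher information, and no parameter point exceeds the original prediction by more than a factor $(1+o(1))\sqrt{\ln M_{\rm eff}}$. In several standard models, including Gaussian states for the SYK model, the guarantee holds without regularization and with the proposed constant.

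## 1 Introduction

Quantum neural networks (QNN) prepare low-energy states by minimizing a cost function over the angles of a parametrized circuit. Running this minimization is expensive, so one would like to know beforehand how well a given architecture will do. The best understood statistic of an untrained circuit is the variance of its cost, which detects barren plateaus [2, 3]. The variance describes typical points of the landscape. Training ends at a highly atypical point, and even circuits with a large variance can have poor local minima [4].

Much less is known about the energies of these minima. Convergence has been proved for a random ansatz whose parameter count is polynomial in the Hilbert space dimension [5]. Below that scale, the expected density of minima has been computed in Wishart models arising as limits of random circuits [4, 6]. For matrix product states, gauge freedom gives benign landscapes under a compatibility condition on the Hamiltonian terms [7]. None of these results applies to an arbitrary given architecture. Zhang, Zhu and Wang [1] proposed a predictor that does, the relative fluctuation (RF). They obtained it by comparison with a sum of independent sine functions and supported it numerically. They noted that it has no theoretical guarantee.

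In this work, we prove such a guarantee for random Hamiltonians. It holds for a given circuit of finite size and for all local minima simultaneously. The argument has three steps.

1. The cost variance equals the mean squared Hessian of a smoothed cost, and the trace of that Hessian is the energy gain.
2. A random matrix with many independent entries is positive only if its trace is large, except with a probability small enough for a union bound over the landscape.
3. A regularizer solving a Poisson equation converts the resulting pointwise bound into its average over random initializations.

The last step is what lets a statistic of untrained circuits constrain trained ones.

The second step follows an idea from spherical spin glasses, where the Hessian edge determines a threshold energy [8] and can be controlled uniformly [9]. Hessian methods with a potential designed for the Sherrington–Kirkpatrick model appear in Ref. [10]. Heat smoothing of QNN costs was proposed in Ref. [11]. To our knowledge, the reduction that combines the first and third steps is new. It requires no symmetry of the landscape.

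## 2 Basic setup

Consider $N$ qubits and put $d=2^N$. The circuit consists of arbitrary fixed gates and $M\ge3$ Pauli rotations $e^{-i\theta_\mu P_\mu/2}$, each with its own angle. It maps $|0\rangle^{\otimes N}$ to $\rho(\theta)=|\psi(\theta)\rangle\langle\psi(\theta)|$, and the cost is $C(\theta)=\operatorname{tr}H\rho(\theta)$. We write $\mathbb E_\Theta$ for the uniform average over angles and $\mathbb E$ for other expectations. The *gain* at $\theta$ is $\bar C-C(\theta)$, where $\bar C=\mathbb E_\Theta C$.

The quantum Fisher information (QFI) is $\mathcal F_{\mu\nu}=2\operatorname{tr}(\partial_\mu\rho\,\partial_\nu\rho)$, and $M_{\rm eff}$ is its maximal rank. The RF of Ref. [1] is $\tilde\sigma=\sqrt{2M_{\rm eff}}\,s/\Lambda$, where $s^2=\operatorname{Var}_\Theta C$ and $\Lambda$ is an energy scale. We read it as the prediction

$$\text{gain}\approx\sqrt{2M_{\rm eff}}\;s. \tag{1}$$

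If $\Lambda$ is the gain of the true ground state, Eq. (1) says that training recovers the fraction $\tilde\sigma$ of it.

Some assumption on $H$ is necessary. With one layer of $R_y$ gates, the Hamiltonians $\pm\sum_{i<j}Z_iZ_j$ have the same RF, and Eq. (1) predicts about $N^{3/2}/2$ for both. Their optimal gains are about $N/2$ and $N^2/2$. We therefore study random Hamiltonians.

We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms. For a symmetric matrix, $\operatorname{neg}(A)$ is the Frobenius norm of its negative part. It is 1-Lipschitz in $A$ and vanishes on the Hessian at a local minimum. The letter $c$ denotes positive constants that may change from line to line. They are absolute in Section 3 and may depend on the fixed model parameters in Section 4.

## 3 Fluctuation law

### 3.1 Gaussian couplings

Let $H=\sum_j(a_j+b_jg_j)h_j$, with Pauli strings $h_j$, arbitrary means $a_j$, strengths $b_j\ge0$ and independent standard Gaussians $g_j$. Put

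$$s^2=\sum_jb_j^2\operatorname{Var}_\Theta\langle h_j\rangle,\qquad \Lambda=\sum_j(|a_j|+b_j),\qquad \sigma=s/\Lambda,$$

and assume $s>0$. For zero means, $s^2=\mathbb E\operatorname{Var}_\Theta C$.

Let $\Delta$ be the Laplacian in the angles. The smoothed cost

$$\hat C=(-\Delta)^{-1}(C-\bar C)=\int_0^\infty(e^{t\Delta}C-\bar C)\,dt$$

is a superposition of costs with Gaussian angle noise. The map $C\mapsto\nabla^2\hat C$ multiplies each nonconstant mode $e^{ik\cdot\theta}$ by $-kk^{\mathsf T}/|k|^2$. This matrix has trace $-1$ and Frobenius norm $1$, so

$$\operatorname{tr}\nabla^2\hat C=\bar C-C,\qquad \mathbb E_\Theta\|\nabla^2\hat C\|_F^2=\operatorname{Var}_\Theta C. \tag{2}$$

Let $\mathcal K(\theta)$ be the covariance operator of the random symmetric matrix $\nabla^2\hat C(\theta)$. Eq. (2), applied to each term, gives $\mathbb E_\Theta\operatorname{tr}\mathcal K=s^2$. We discount variance that is concentrated in a few directions. Set

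$$\epsilon=\Big(\frac{\ln(M/\sigma)}{M}\Big)^{1/5},\qquad v=\frac{s}{M\sqrt\epsilon},$$

and let $W_\theta$ be a centered Gaussian symmetric matrix with covariance $\min(\mathcal K(\theta),v^2)$. Define

$$f(\theta)=2\operatorname{tr}\sqrt{\mathbb EW_\theta^2},\qquad \sqrt{2M_*}\,s=\mathbb E_\Theta f .$$

Cauchy–Schwarz gives $M_*\le2M$. The number $M_*$ measures over how many parameter directions the fluctuation is spread. Finally, let $R$ solve

$$\Delta R=f-\mathbb E_\Theta f. \tag{3}$$

Neither $M_*$ nor $R$ depends on the realization of the couplings.

**Theorem 1.** *Suppose $\epsilon\le1$ and let $\mathcal L=\hat C+R$. With probability at least $1-e^{-M}$, every $\theta$ satisfies*

$$\bar C-C(\theta)\ \ge\ \big(\sqrt{2M_*}-c\sqrt{\epsilon M}\big)s-3M\operatorname{neg}\big(\nabla^2\mathcal L(\theta)\big).$$

*In particular, every local minimum of $\mathcal L$ has gain at least $(\sqrt{2M_*}-c\sqrt{\epsilon M})s$.*

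The proof is in Appendix B. The gain refers to the original energy $C$, and the last term makes the guarantee valid for approximate minima too. All quantities involved are built from Pauli expectations at randomly shifted angles, so $M_*$ can be estimated without training. The bound is informative when there are many more random couplings than parameters. Section 4.4 treats the opposite case.

### 3.2 Random eigenbasis

When $H$ has no preferred basis, smoothing is unnecessary and the QFI appears. We consider two ensembles.

- **(a)** $H$ is drawn from the Gaussian unitary ensemble (GUE) with $\mathbb E|H_{ab}|^2=1$. Put $\kappa=1$ and $\epsilon^5=\ln M/M$.
- **(b)** $H=V^\dagger H_0V$, where $V$ is Haar random and $H_0$ is any traceless Hamiltonian, scaled so that $\operatorname{tr}H_0^2=d^2$. Put $\kappa=\|H_0\|/\sqrt d$ and $\epsilon^5=\kappa^2(1/M+M/d)\ln M$.

For $H_0\propto\sum_jZ_j$ we have $\kappa^2=N$, and (b) is the fully scrambled version of the random benchmark in Ref. [1]. Both ensembles are scaled so that $\mathbb E\operatorname{Var}_\Theta C\to1$ when the purity of $\mathbb E_\Theta\rho$ tends to zero. Eq. (1) then reads $-C\approx\sqrt{2M_{\rm eff}}$.

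The *soft rank* of the QFI is $m=(\operatorname{tr}\sqrt{\mathcal F})^2/\operatorname{tr}\mathcal F$. It is at most the rank, with equality when the nonzero eigenvalues coincide. For a sufficiently large absolute constant $c_0$, put

$$\beta(\mathcal F)=\sqrt{2m}\,\operatorname{tr}\mathcal F-c_0\,\epsilon M^{3/2}(1+\|\mathcal F\|),\qquad t_*=\frac{\mathbb E_\Theta\,\beta(\mathcal F)}{\mathbb E_\Theta\operatorname{tr}\mathcal F}.$$

Thus $t_*$ is a weighted average of $\sqrt{2m}$ over initializations, minus an error term.

**Theorem 2.** *Suppose $\epsilon$ is below a small absolute constant. Each of (i) and (ii) holds with probability at least $1-e^{-M}$.*

*(i) Every local minimum of $C$ satisfies $-C\operatorname{tr}\mathcal F\ge\beta(\mathcal F)$. The same holds with $\mathcal F$ replaced by any principal submatrix.*

*(ii) Suppose $t_*\ge0$, and let $R$ solve $2\Delta R=\beta(\mathcal F)-t_*\operatorname{tr}\mathcal F$. Every local minimum of $C+R$ satisfies $-C\ge t_*$.*

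*(iii) As $M_{\rm eff}\to\infty$ and $\epsilon\to0$, with probability at least $1-e^{-M_{\rm eff}}$,*

$$\max_\theta|C(\theta)|\le(1+o(1))\sqrt{2M_{\rm eff}\ln M_{\rm eff}}.$$

This gives a meaning to the reference value $\tilde\sigma=1$. The GUE ground energy is asymptotically $-2\sqrt d$. The leading term $\sqrt{2m}$ is therefore the fraction $\sqrt{m/2d}$ of the optimal gain, which is the RF computed with the soft rank. It tends to one for a flat QFI of full rank $2d-2$.

## 4 Applications

The proofs for this section are in Appendix C. Following Ref. [1], a circuit is *locally scrambled* if its blocks form independent local 2-designs under uniform angles. We take each block to contain a bounded number of qubits and gates, and every qubit to meet a block.

### 4.1 Constant-depth circuits

**Corollary 3.** *Consider a locally scrambled circuit of constant depth in any geometry. Give every weight-two Pauli string an independent standard Gaussian coupling. Then $M_*=\Theta(N)$, and with probability $1-e^{-\Omega(N)}$ every local minimum of $\mathcal L$ attains a constant fraction of the ground energy.*

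The fraction depends on the depth and on the blocks, but not on $N$. No local overparametrization is assumed.

### 4.2 Deep circuits

**Corollary 4.** *Let $H$ be as in Section 3.2 and let $N\to\infty$. The following hold with probability tending to one.*

*(i) Let the circuit consist of $M$ rotations about independent uniformly random Pauli strings, with $\ln M=o(N)$ and $\epsilon\to0$. Every local minimum of the unregularized cost satisfies*

$$1-o(1)\ \le\ \frac{-C}{\sqrt{2M_{\rm eff}}}\ \le\ (1+o(1))\sqrt{\ln M_{\rm eff}}. \tag{4}$$

*(ii) Let the circuit be a locally scrambled brickwall of two-qubit blocks on a ring, with depth at least $c\ln M$. Suppose $M\le\sqrt d$ and $\epsilon\ln^2M\to0$. Every local minimum of $C+R$ satisfies Eq. (4) with the left side replaced by a positive constant.*

For these circuits, RF determines the gain of every local minimum to within a factor $O(\sqrt{\ln M})$.

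### 4.3 Polynomial overparametrization

One layer of single-qubit gates reaches all product states, a manifold of dimension $M_{\rm eff}=2N$. A matchgate circuit of polynomial size reaches all pure fermionic Gaussian states of a given parity, with $M_{\rm eff}=N^2-N$. Wherever the QFI has this rank, a local minimum in the angles is a local minimum on the state manifold.

For product states, we give all Pauli strings of weight $p$ independent standard Gaussian couplings. For Gaussian states, we do the same for all products of $2p$ Majorana operators, which is the Sachdev–Ye–Kitaev (SYK) model. In both cases the expected cost variance over the manifold is $s^2=\binom Np$, so there is no barren plateau.

**Theorem 5.** *Fix $p\ge2$. In both models, with probability $1-e^{-\Omega(M_{\rm eff})}$, every local minimum of $C$ on the state manifold satisfies*

$$\sqrt{2-2/p}-o(1)\ \le\ \frac{-C}{\sqrt{2M_{\rm eff}}\,s}\ \le\ c_p .$$

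For two-body interactions the lower bound is exactly Eq. (1). Its constant agrees with the spherical $p$-spin threshold [8]. The upper bound is standard; see Ref. [12] for product states.

### 4.4 Sparse Hamiltonians

For lattice Hamiltonians we give a guarantee for a specific optimizer. In the setting of Section 3.1, let $\Phi=(b_j\langle h_j\rangle)_j$, and let $J_t$ be the Jacobian of $e^{t\Delta/2}\Phi$. Parseval's identity gives $\int_0^\infty\mathbb E_\Theta\|J_t\|_F^2\,dt=s^2$. Define

$$M_\circ=s^{-2}\int_0^\infty\big(\mathbb E_\Theta\|J_t\|_*\big)^2dt\ \le\ M .$$

Fix a step $h$ and a unit vector $\alpha\in\mathbb R^n$ with $\alpha_k\propto\mathbb E_\Theta\|J_{kh}\|_*$. By conditional sampling, split the coupling vector into independent standard Gaussian batches, $g=\sum_k\alpha_kg^{(k)}$. Start from a uniform $\theta^{(n)}$ and, for $k=n,\dots,1$, set

$$\theta^{(k-1)}=\theta^{(k)}-\sqrt h\,O_k^{\mathsf T}g^{(k)}.$$

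Here $O_k$ is an isometric polar factor of $J_{kh}(\theta^{(k)})$, with $\Phi$ padded by zeros if necessary. This is one pass of whitened stochastic gradient descent. It is related to martingale embeddings [13] and to incremental message passing [14].

**Proposition 6.** *For every circuit and all Gaussian couplings, the expected gain at $\theta^{(0)}$ equals $\big[h\sum_{k=1}^n(\mathbb E_\Theta\|J_{kh}\|_*)^2\big]^{1/2}$. It tends to $\sqrt{M_\circ}\,s$ as $h\to0$ and $nh\to\infty$.*

## 5 Discussion

The product of a standard deviation and the square root of a dimension is the gain at which a random landscape can first become locally convex. This explains why a quantity derived from decoupled sine functions can predict the behavior of strongly coupled circuits. The proofs also suggest a correction to RF, namely replacing the rank by a soft rank that discounts weak directions.

The results have three limitations. First, they concern random Hamiltonians and do not establish a transition at $\tilde\sigma=1$ for a fixed lattice model. Second, the upper bounds concern ensembles whose variance is the same at every state. In other ensembles, training may exceed the prediction by moving to states of larger variance. Third, soft ranks are not second moments, and we do not show that Clifford sampling estimates them. It also remains open where in the window of Eq. (4) plain gradient descent stops.

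## Appendix A: Preliminaries

We use the following standard facts, with $L\ge1$.

- **Gaussian concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$. It is within $c\ell\sqrt L$ of its mean with probability at least $1-e^{-L}$.
- **Unitary concentration** [15]. For a function of a Haar unitary in $\mathrm U(n)$ that is $\ell$-Lipschitz in the Frobenius norm, the corresponding deviation is $c\ell\sqrt{L/n}$.
- **Kiefer–Wolfowitz theorem** [16]. For a $q$-dimensional space of continuous real functions on a compact set, there is a probability measure $\pi$ such that $\max F^2\le q\int F^2d\pi$ for every $F$ in the space.

By the parameter-shift rule, every partial derivative of a cost function, of any order, is bounded by $\max|C|$. Distances between parameter points are measured in the $\ell_1$ norm.

**Lemma S1.** *Let $F$ have mean zero on the torus and put $G=(-\Delta)^{-1}F$. Then $\|G\|_\infty\le cM\|F\|_\infty$. If $F$ is $\ell$-Lipschitz, then $G\in C^2$, and each entry of $\nabla^2G$ is $\frac12$-Hölder with constant $c\ell$.*

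*Proof.* The heat kernel on the circle is within $ce^{-t}$ of uniform in total variation. Hence $\|e^{t\Delta}F\|_\infty\le cMe^{-t}\|F\|_\infty$, and integration over $t$ gives the first claim.

For $k=1,2$, the $k$-th derivative of the circle kernel has $L^1$ norm at most $ct^{-k/2}e^{-t/2}$. Therefore $\partial_\mu e^{t\Delta}\partial_\nu F$ is bounded by $c\ell t^{-1/2}e^{-t/2}$. Over a distance $\delta$ it changes by at most

$$c\ell e^{-t/2}\min(t^{-1/2},\delta/t)\le c\ell e^{-t/2}t^{-3/4}\sqrt\delta .$$

Both bounds are integrable in $t$. ∎

## Appendix B: Theorems and proofs

### B.1 Positive Gaussian matrices have large trace

The main term in the next lemma is the one suggested by Lehner's formula for free spectral edges [17] and by intrinsic freeness [18]. We prove it directly, using Gaussian conditioning in the manner of Refs. [14, 19].

**Lemma S2.** *Let $W$ be a centered Gaussian real symmetric $M\times M$ matrix whose covariance operator has norm at most $v^2$. Let $A=A_0+W$ with $A_0$ deterministic and symmetric. For $M^{-1/5}\le\epsilon\le1$,*

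$$\operatorname{tr}A_0+3\sqrt{M/\epsilon^3}\;\mathbb E\operatorname{neg}(A)\ \ge\ 2\operatorname{tr}\sqrt{\mathbb EW^2}-c\epsilon vM^{3/2}. \tag{B1}$$

*Consequently, for any constant $c_1\ge1$ and $L=c_1\epsilon^5M^2$, with probability at least $1-2e^{-L}$,*

$$\operatorname{tr}A+3M\operatorname{neg}(A)\ \ge\ 2\operatorname{tr}\sqrt{\mathbb EW^2}-c\epsilon vM^{3/2}, \tag{B2}$$

*where $c$ now depends on $c_1$.*

*Proof.* Write $W=W(g)=\sum_\alpha g_\alpha A_\alpha$, so that $\|W(x)\|_F\le v|x|$. Put $S=\mathbb EW^2\preceq Mv^2I$ and $n=\lceil\epsilon^2M\rceil$. Add $nM$ coordinates with $A_\alpha=0$. For $z\in\mathbb R^M$, let $T(z)$ be the matrix with rows $(A_\alpha z)^{\mathsf T}$, so that $Wz=T(z)^{\mathsf T}g$.

*A chain of test vectors.* Draw $z_1\sim N(0,I_M)$ independently of $g$, and set $\Pi_0=0$. For $k=1,\dots,n$, take a polar decomposition

$$(I-\Pi_{k-1})T(z_k)=O_kB_k,$$

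where $B_k\succeq0$ and $O_k$ is an isometry from $\mathbb R^M$ into $\ker\Pi_{k-1}$, chosen as a measurable function of $z_1,\dots,z_k$. Set

$$z_{k+1}=-O_k^{\mathsf T}g,\qquad \Pi_k=\Pi_{k-1}+O_kO_k^{\mathsf T}.$$

Each step reveals $g$ on a subspace orthogonal to everything revealed before. Hence the $z_k$ are independent standard Gaussian vectors.

Since $T(z_i)=\Pi_iT(z_i)$, for $i\le j$ we have

$$z_j^{\mathsf T}Wz_i=-\sum_{k\le i}z_{k+1}^{\mathsf T}O_k^{\mathsf T}T(z_i)z_j .$$

If $j=i$, each summand is odd in $z_{k+1}$. If $j>i$, each summand is odd in $z_j$ unless $k=i=j-1$. Thus $\mathbb E\,z_j^{\mathsf T}Wz_i$ equals $-\mathbb E\operatorname{tr}B_i$ when $j=i+1$, and vanishes otherwise.

*The size of $B_i$.* We have $\operatorname{tr}B_i\ge\|T(z_i)\|_*-\sqrt M\,\|\Pi_{i-1}T(z_i)\|_F$. The projector is independent of $z_i$ and has rank at most $nM$. Summing $\|W(e)\|_F^2$ over an orthonormal basis of its range gives $\mathbb E\|\Pi_{i-1}T(z_i)\|_F^2\le nMv^2$.

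Next, $T(z)^{\mathsf T}T(z)=\sum_\alpha A_\alpha zz^{\mathsf T}A_\alpha$ has mean $S$, and

$$\mathbb E\|T(z)^{\mathsf T}T(z)-S\|_F^2\le2\sum_{\alpha,\alpha'}(\operatorname{tr}A_\alpha A_{\alpha'})^2\le2M^2v^4 .$$

The last step holds because the Gram matrix of the $A_\alpha$ has rank at most $M^2$ and norm at most $v^2$. For positive matrices, the Hoffman–Wielandt and Hölder inequalities give $|\operatorname{tr}\sqrt{S'}-\operatorname{tr}\sqrt S|\le M^{3/4}\|S'-S\|_F^{1/2}$. Therefore

$$\mathbb E\operatorname{tr}B_i\ge\operatorname{tr}\sqrt S-2vM^{5/4}-vM\sqrt n\ge\operatorname{tr}\sqrt S-c\epsilon vM^{3/2}.$$

*The test matrix.* Let $\Gamma_{ij}=(1-\epsilon)^{|i-j|}/n$ for $i,j\le n$, and put $X=\sum_{i,j}\Gamma_{ij}z_iz_j^{\mathsf T}$. Then $\Gamma\succeq0$, so $X\succeq0$. Also $\mathbb EX=I$ and $\|\Gamma\|_F^2\le2/(n\epsilon)$. Wick's formula gives

$$\mathbb E\|X\|_F^2=(M^2+M)\|\Gamma\|_F^2+M\le9M/\epsilon^3 .$$

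Using $1/n\le\epsilon$ and $\operatorname{tr}\sqrt S\le vM^{3/2}$,

$$\mathbb E\operatorname{tr}XA=\operatorname{tr}A_0-\frac{2(1-\epsilon)}n\sum_{i<n}\mathbb E\operatorname{tr}B_i\le\operatorname{tr}A_0-2\operatorname{tr}\sqrt S+c\epsilon vM^{3/2}.$$

On the other hand, $\operatorname{tr}XA\ge-\|X\|_F\operatorname{neg}(A)$, and $\operatorname{neg}(A)$ is $v$-Lipschitz in $g$. Cauchy–Schwarz and the variance bound give

$$\mathbb E\operatorname{tr}XA\ge-3\sqrt{M/\epsilon^3}\,\big(\mathbb E\operatorname{neg}(A)+v\big).$$

Since $\sqrt{M/\epsilon^3}\le M\le\epsilon M^{3/2}$, this proves (B1).

With probability at least $1-2e^{-L}$, we have $\mathbb E\operatorname{neg}(A)\le\operatorname{neg}(A)+cv\sqrt L$ and $|\operatorname{tr}W|\le cv\sqrt{ML}$. Substituting into (B1) proves (B2). ∎

The lemma places no condition on $A_0$. This is why a regularizer can be added freely.

### B.2 Proof of Theorem 1

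Fix $\theta$. The matrix $A=\nabla^2\mathcal L(\theta)$ is Gaussian with covariance $\mathcal K(\theta)$. It therefore has the law of $A_0+W_\theta$ for some $A_0$ independent of $W_\theta$. By Eqs. (2) and (3),

$$\operatorname{tr}A=\bar C-C(\theta)+f(\theta)-\mathbb E_\Theta f .$$

Apply (B2) conditionally on $A_0$, with $L=c_1M\ln(M/\sigma)$. The term $f(\theta)$ appears on both sides and cancels. With probability at least $1-2e^{-L}$,

$$\bar C-C(\theta)+3M\operatorname{neg}(A)\ge\mathbb E_\Theta f-cs\sqrt{\epsilon M}. \tag{B3}$$

It remains to make (B3) uniform in $\theta$, and to confirm that $R\in C^2$. With probability at least $1-e^{-2M}$, the couplings have $\ell_1$ norm at most $c\Lambda\sqrt M$. The parameter-shift rule and Lemma S1 then show that $C$ and $\nabla^2\hat C$ are $M^c\Lambda$-Lipschitz.

The same argument shows that the linear map from $g$ to the centered part of $\nabla^2\hat C(\theta)$ is $M^c\Lambda$-Lipschitz in $\theta$, in the Frobenius norm. Clipping its singular values at $v$ is a projection onto a convex set, so it preserves this bound. Write the clipped map as $g\mapsto\sum_jg_jA_j$. Then $f$ is twice the trace norm of the block row $[A_1\ A_2\ \cdots]$, which has $M$ rows. Thus $f$ is $M^c\Lambda$-Lipschitz. By Lemma S1, $R\in C^2$ and $\nabla^2R$ is $\frac12$-Hölder with constant $M^c\Lambda$.

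Take a grid of mesh $(\sigma/M)^c$, fine enough that the left side of (B3) changes by at most $s$ between any point and its nearest grid point. The grid has at most $\exp(cM\ln(M/\sigma))$ points. A union bound with $c_1$ sufficiently large completes the proof. ∎

### B.3 The upper bound

We use the moment method of Ref. [20]. Put $r=M_{\rm eff}$.

**Lemma S3.** *For an integer $k\ge1$, put $\eta=0$ in ensemble (a) and $\eta=\kappa\sqrt{2k/d}$ in ensemble (b). If $\eta\le1/2$, then*

$$\Pr\big[\max_\theta|C|\ge e^\eta\sqrt{2k}\big]\le2(2k+1)^re^{-k}.$$

*Proof.* Choose a point where $d\rho$ has its maximal rank $r$, and $r$ angles with independent derivatives there. Fix the other angles. By the constant rank theorem, this slice has locally the same image as the whole parameter space. A polynomial in $\rho$ that vanishes on the slice therefore vanishes on an open set of parameters, and hence for all parameters by analyticity.

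On the slice, $C^k$ is a trigonometric polynomial of degree at most $k$ in each angle. As $H$ varies, the functions $C^k$ thus span a space of dimension at most $(2k+1)^r$. The Kiefer–Wolfowitz theorem gives

$$\mathbb E\max_\theta C^{2k}\le(2k+1)^r\max_\theta\mathbb E\,C(\theta)^{2k}.$$

In (a), $C(\theta)$ is standard Gaussian. In (b), it has the law of $\sum_i\lambda_ie_i/\sum_ie_i$, where the $\lambda_i$ are the eigenvalues of $H_0$ and the $e_i$ are independent unit exponentials. The denominator has mean $d$ and is independent of the ratio. For $t=\pm\sqrt{2k}$, Jensen's inequality and $\sum_i\lambda_i=0$ give

$$\mathbb Ee^{tC}\le\prod_i(1-t\lambda_i/d)^{-1}\le e^{k/(1-\eta)}\le e^{k(1+2\eta)}.$$

The final bound also holds in (a). Since $x^{2k}\le(2k/e^2)^ke^{\sqrt{2k}|x|}$, we obtain $\mathbb EC^{2k}\le2(2k)^ke^{-k+2k\eta}$. Markov's inequality finishes the proof. ∎

Theorem 2(iii) follows by taking $k=\lceil r\ln r+2r\ln\ln r\rceil$, for which $\eta^2\le c\epsilon^5$. Taking $k=\lceil3M\ln M\rceil$ shows that

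$$\max_\theta|C|\le M\quad\text{with probability at least }1-e^{-2M}. \tag{B4}$$

Here we used that small $\epsilon$ forces $M$ to be large.

### B.4 Proof of Theorem 2(i) and (ii)

Ensemble (b) requires a comparison with the GUE.

**Lemma S4.** *Let $H_1$ be a traceless Hermitian $n\times n$ matrix with $\operatorname{tr}H_1^2=n^2$ and $\|H_1\|\le\kappa\sqrt n$. Let $Y$ be a Haar random $n\times M$ isometry. There is a coupling with an $M\times M$ GUE matrix $G$ such that $\mathbb E\|Y^\dagger H_1Y-G\|_F\le c\kappa M^{3/2}/\sqrt n$.*

*Proof.* Let $Z_t$ be an $n\times M$ matrix of standard complex Brownian motions. Take polar decompositions $H_1Z_t/n=O_tB_t$ with $O_t$ isometric. Then $d\Xi=O_t^\dagger dZ$ defines an $M\times M$ complex Brownian motion. Since $H_1$ is traceless, Itô's formula gives

$$Z_1^\dagger H_1Z_1/n=\int_0^1(B_t\,d\Xi+d\Xi^\dagger B_t).$$

Define $G$ by replacing $B_t$ with $\sqrt t\,I$. This is a GUE matrix. The matrix $B_t^2$ has mean $tI$, and its entries have variance $t^2\operatorname{tr}H_1^4/n^4\le t^2\kappa^2/n$. Also $\|B_t-\sqrt tI\|_F\le\|B_t^2-tI\|_F/\sqrt t$. The Itô isometry yields

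$$\mathbb E\|Z_1^\dagger H_1Z_1/n-G\|_F^2\le2\kappa^2M^3/n .$$

Finally, write $Z_1=\sqrt n\,YS$, with $Y$ Haar random and $S\succeq0$ independent of $Y$. Then $Z_1^\dagger H_1Z_1/n=S(Y^\dagger H_1Y)S$. The standard bounds $\mathbb E\|S-I\|^2\le cM/n$ and $\mathbb E\|Y^\dagger H_1Y\|_F\le cM$ show that removing $S$ costs at most $cM^{3/2}/\sqrt n$. ∎

Let $R$ be any deterministic function whose Laplacian is $M^3$-Lipschitz. We prove that, with probability at least $1-e^{-M}$, all $\theta$ satisfy

$$-C\operatorname{tr}\mathcal F+2\Delta R+6M\operatorname{neg}\big(\nabla^2(C+R)\big)>\beta(\mathcal F). \tag{B5}$$

*The Hessian.* Fix $\theta$. Put $Q=I-\rho$, $y=QH\psi$ and $\omega=1+\|\mathcal F\|$. Let $u$ be the matrix with columns $u_\mu=Q\partial_\mu\psi$. Then $\mathcal F=4\operatorname{Re}u^\dagger u$ and $\|u\|^2\le\omega/2$. Differentiating $\rho^2=\rho$ twice gives

$$\nabla^2C=2\operatorname{Re}(u^\dagger Hu)-\tfrac12C\mathcal F+B,\qquad B_{\mu\nu}=2\operatorname{Re}\langle y|\partial_\mu\partial_\nu\rho|\psi\rangle .$$

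Let $\tilde P_\mu$ be the generator propagated to the output. Then $\partial_\mu^2\rho=(\tilde P_\mu\rho\tilde P_\mu-\rho)/2$, so $Q(\partial_\mu^2\rho)\psi=i\langle\tilde P_\mu\rangle u_\mu$. Hence $|\operatorname{tr}B|\le2\sqrt M\,|y^\dagger u|$.

Set $L=c_1M\ln M$, so that $\kappa\sqrt L\le c\epsilon^{5/2}M$. In (a), $y$ is standard Gaussian on $\psi^\perp$. In (b), $|y|\le\kappa\sqrt d$, and the direction $\hat y$ is uniform in $\psi^\perp$. By concentration, with probability at least $1-e^{-L}$,

$$|\operatorname{tr}B|\le c\kappa\omega\sqrt{ML},\qquad\text{and in (b) also}\quad|\hat y^\dagger u|\le c\|u\|\sqrt{L/d}. \tag{B6}$$

*Reduction to a Gaussian matrix.* Condition on $H\psi$ and assume (B6). This fixes $A_0=\nabla^2R-\frac12C\mathcal F+B$. Define $\phi(X)=\operatorname{neg}(A_0+2\operatorname{Re}u^\dagger Xu)$. We claim that, with conditional probability at least $1-e^{-L}$,

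$$\phi(H)\ge\mathbb E_G\,\phi(G)-c\omega\epsilon^{5/2}M, \tag{B7}$$

where $G$ is an independent GUE matrix. In (a) this is Gaussian concentration, because $QHQ$ is independent of $H\psi$ and $\phi$ is $\omega$-Lipschitz.

In (b), put $Q'=Q-\hat y\hat y^\dagger$ and $n=d-2$. We incur three errors.

1. Replace $u$ by $Q'u$ in the definition of $\phi$. By (B6), $\|H\|\le\kappa\sqrt d$ and $\mathbb E\|G\|\le c\sqrt d$, this changes $\phi(H)$ and $\mathbb E_G\phi(G)$ by at most $c\kappa\omega\sqrt L$.
2. Condition also on the spectrum of $H'=Q'HQ'$. Its eigenbasis is Haar random on the range of $Q'$, because unitaries on that subspace preserve $H\psi$. The modified $\phi$ is $c\kappa\omega\sqrt d$-Lipschitz in this basis. It is therefore within $c\kappa\omega\sqrt L$ of its mean with probability at least $1-e^{-L}$.
3. We have $|\operatorname{tr}H'|\le2\kappa\sqrt d$ and $|\operatorname{tr}H'^2-n^2|\le c\kappa^2d$. A shift of size $O(\kappa/\sqrt d)$ and a rescaling by $1+O(\kappa^2/d)$ bring $H'$ into the form of Lemma S4. They change its compression to $M$ dimensions by at most $c\kappa M/\sqrt d$ in expected Frobenius norm. Apply the lemma on an $M$-dimensional subspace containing the columns of $Q'u$. The mean in step 2 then differs from the GUE mean by at most $c\omega\kappa M^{3/2}/\sqrt d$.

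Each error is at most $c\omega\epsilon^{5/2}M$, which proves (B7).

*Applying Lemma S2.* The matrix $W=2\operatorname{Re}(u^\dagger Gu)$ has $v\le\omega$. With $T=u^\dagger u$, Wick's formula gives

$$\mathbb EW^2=\tfrac18(\operatorname{tr}\mathcal F)\mathcal F+2\operatorname{Re}(TT^{\mathsf T}).$$

The last term has norm at most $\omega^2$, so $4\operatorname{tr}\sqrt{\mathbb EW^2}\ge\sqrt{2m}\operatorname{tr}\mathcal F-cM\omega$. Insert (B6) and (B7) into (B1) and multiply by two. With probability at least $1-2e^{-L}$, the left side of (B5) is at least $\sqrt{2m}\operatorname{tr}\mathcal F-c\epsilon\omega M^{3/2}$.

*All points.* On the event (B4), $C$ and $\nabla^2C$ are $M^c$-Lipschitz. So are $\sqrt{\operatorname{tr}\mathcal F}$, $\operatorname{tr}\sqrt{\mathcal F}$ and $\|\mathcal F\|^{1/2}$, which are norms of the Jacobian of $\sqrt2\rho$. Lemma S1 controls $\nabla^2R$. A union bound over a grid of mesh $M^{-c}$ proves (B5), on choosing first $c_1$ and then $c_0$ sufficiently large.

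For part (i), take $R=0$. For a principal submatrix, set the remaining rows and columns of the Hessian, and the corresponding columns of $u$, to zero. The argument is unchanged, and the $2^M$ choices are absorbed by the union bound.

For part (ii), $\mathcal F_{\mu\mu}\le1$ and $t_*\ge0$ imply $t_*\le\sqrt{2M}$ and $c_0\epsilon\le\sqrt2$. The Jacobian of $\rho$ is $\sqrt M$-Lipschitz in the Frobenius norm. Hence $\Delta R$ is $cM^{5/2}$-Lipschitz, with $c$ independent of $c_0$, and (B5) applies. At a local minimum it reads $(-C-t_*)\operatorname{tr}\mathcal F>0$. ∎

## Appendix C: Details on the applications

### C.1 Proof of Corollary 3

We have $M=\Theta(N)$. By Theorem 1 of Ref. [1], each Pauli string of bounded weight has variance bounded below by a constant, and its mean is zero. Thus $\bar C=0$, $s=\Theta(N)$, $\epsilon\to0$ and $v\to\infty$.

Let $I_i$ be the set of angles in the backward light cone of qubit $i$. Let $\mathcal V$ be the space of symmetric matrices supported on the blocks $I_i\times I_j$ for which the two cones overlap. It has dimension $q=O(N)$.

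Each coupling contributes $O(1)$ bounded entries to $\nabla^2\hat C$. Each entry outside the support of $\mathcal V$ receives contributions from $O(1)$ couplings. So the compression of $\mathcal K$ to $\mathcal V^\perp$ has norm at most a constant $c_2$.

For all but $O(N)$ pairs $i,j$, the block $I_i\times I_j$ avoids the support of $\mathcal V$, and the two-qubit expectations factorize into centered one-qubit expectations. Their Fourier modes are pairs $(k,k')$ of nonzero vectors of bounded length. The block carries the fraction $|k|^2|k'|^2/(|k|^2+|k'|^2)^2\ge c$ of each mode's variance. Hence the trace $\tau(\theta)$ of the compression satisfies $\mathbb E_\Theta\tau\ge cN^2$.

Delete the $q$ largest eigenvalues of $\mathcal K$, and let $W'$ be Gaussian with the remaining covariance. By interlacing, that covariance has norm at most $c_2$ and trace at least $\tau-qc_2$. For large $N$ we have $c_2\le v^2$, so $\mathbb EW'^2\preceq\mathbb EW_\theta^2$. Also $\mathbb EW'^2\preceq c_2MI$. Therefore

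$$f(\theta)\ge2(\tau-qc_2)/\sqrt{c_2M},\qquad \mathbb E_\Theta f\ge cN^{3/2}.$$

Theorem 1 gives a gain of at least $cN^{3/2}$. The standard tail bound for matrix Gaussian series gives $\Pr[\|H\|\ge t]\le2d\,e^{-t^2/(9N^2)}$. So the ground energy is $O(N^{3/2})$ in magnitude with the stated probability. ∎

### C.2 Proof of Corollary 4

In both cases the argument below shows $M_{\rm eff}\ge cM$, and the upper bound is Theorem 2(iii).

*Random Pauli rotations.* Fix $\theta$. Let $U_{<\mu}$ be the circuit before rotation $\mu$, and put $w_\mu=U_{<\mu}^\dagger P_\mu U_{<\mu}|0\rangle$. Then $\mathcal F_{\mu\nu}=\operatorname{Re}\langle w_\mu|(I-|0\rangle\langle0|)|w_\nu\rangle$.

Call $\mu$ exceptional if the squared projection of $w_\mu$ onto the span of $|0\rangle,w_1,\dots,w_{\mu-1}$ exceeds $d^{-1/2}$. Given the earlier generators, $\mathbb E\,w_\mu w_\mu^\dagger=I/d$. So $\mu$ is exceptional with conditional probability at most $Md^{-1/2}\le d^{-1/4}$. The probability of at least $\gamma M$ exceptional indices is at most $2^Md^{-\gamma M/4}$.

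With $\gamma=c\ln M/N=o(1)$, this permits a union bound over a grid of mesh $M^{-3}$. On the nonexceptional indices, $\mathcal F$ differs entrywise from the identity by at most $2d^{-1/4}$. Moving off the grid changes each entry by $O(M^{-2})$. Every $\theta$ thus has a principal submatrix of size $(1-o(1))M$ that is within $o(1)$ of the identity in operator norm. Theorem 2(i) gives $-C\ge(1-o(1))\sqrt{2M}$.

*Brickwall circuits.* Let $\zeta_t$ be the largest value of $\mathbb E_\Theta\langle P\rangle^2$ over nonidentity Pauli strings after $t$ layers. Theorem 1 of Ref. [21] shows that this second moment does not increase when the support grows. Corollary 5 there bounds it for single-qubit strings on a ring. Together they give

$$\zeta_t\le ce^{-t/c}+2^{-N}.$$

Choose $t_0=\lceil c\ln M\rceil$ so that $\zeta_t\le2M^{-2}$ for $t\ge t_0$. Call a rotation *late* if at least $t_0$ layers precede its block. By the depth assumption, a constant fraction of the rotations are late.

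Put $\mathcal F'_{\mu\nu}=\operatorname{Re}\langle\tilde P_\mu\tilde P_\nu\rangle$, so that $0\preceq\mathcal F\preceq\mathcal F'$. A generator pulled back to the input of its block is a combination of the 15 nonidentity Pauli strings on that block, with a unit coefficient vector. Suppose the blocks of $\mu$ and $\nu$ are preceded by $t$ and $t+\tau$ layers. Cauchy–Schwarz gives

$$\mathcal F'^2_{\mu\nu}\le\sum_{P,Q}|\langle\varphi|P\,U^\dagger QU|\varphi\rangle|^2 .$$

Here $P$ and $Q$ range over the nonidentity strings on the two blocks, $\varphi$ is the state after $t$ layers, and $U$ consists of the next $\tau$ layers.

Expand $U^\dagger QU=\sum_{P'}q_{P'}P'$. The 2-design property gives $\mathbb E_\Theta\,q_{P'}q_{P''}=0$ for $P'\ne P''$. Each summand therefore has mean at most $\mathbb E_\Theta q_P^2+\zeta_t$. The coefficient $q_P$ vanishes unless the two blocks are causally connected. For $\tau\ge1$, its second moment is unchanged if $P$ is replaced by a $Z$ operator on the same block. Hence $\mathbb E_\Theta q_P^2\le\zeta_\tau$, which is trivial for $\tau=0$. For late rotations,

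$$\mathbb E_\Theta\mathcal F'^2_{\mu\nu}\le ce^{-\tau/c}\,\mathbf 1[\text{causally connected}]+cM^{-2}.$$

Each rotation has $O(\tau+1)$ causally connected partners at separation $\tau$. The late submatrix $\mathcal F_l$ thus satisfies $\mathbb E_\Theta\operatorname{tr}\mathcal F_l^2\le cM$. Its diagonal entries have mean at least $1-15\zeta_t\ge1/2$.

Connected pairs with $\tau<t_0$ give $O(\ln^2M)$ bounded entries per row. The other late entries of $\mathcal F'$ have total mean square $O(1)$. Hence $\mathbb E_\Theta\|\mathcal F_l\|\le c\ln^2M$. In the early submatrix, $\mathcal F_{\mu\nu}$ vanishes for disjoint backward cones, which again leaves $O(\ln^2M)$ entries per row. The norm of a positive matrix is at most the sum of the norms of its two diagonal blocks. So $\mathbb E_\Theta\|\mathcal F\|\le c\ln^2M$.

Interlacing and Hölder's inequality give

$$\sqrt m\operatorname{tr}\mathcal F\ge\sqrt{\operatorname{tr}\mathcal F_l}\,\operatorname{tr}\sqrt{\mathcal F_l}\ge(\operatorname{tr}\mathcal F_l)^2\big/\sqrt{\operatorname{tr}\mathcal F_l^2}.$$

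By Cauchy–Schwarz, the mean of the right side is at least $cM^{3/2}$. Since $\operatorname{tr}\mathcal F\le M$ and $\epsilon\ln^2M\to0$, we get $t_*\ge c\sqrt M$. Theorem 2(ii) applies. ∎

### C.3 Proof of Theorem 5

Put $r=M_{\rm eff}$. The group $\mathrm{SO}(3)^N$, respectively $\mathrm{SO}(2N)$, acts transitively on the states and orthogonally on the couplings. It suffices to compute the law of the Riemannian Hessian at one point. We take $W$ to be the contribution of a subset of the couplings, and condition on the rest.

*Product states.* On $(S^2)^N$ we have $\Delta C=-2pC$. At $|0\rangle^{\otimes N}$, use the strings with exactly two letters from $\{X,Y\}$ and $p-2$ letters $Z$. They give independent Hessian entries between coordinates on different qubits, each of variance $w=\binom{N-2}{p-2}$. Thus $\mathbb EW^2=(2N-2)wI$ and $v^2=2w$.

*Gaussian states.* The covariance matrix of the state is $\Gamma=OJO^{\mathsf T}$, where $J$ is that of the vacuum. Absorbing signs into the couplings, $C=\sum_{|S|=2p}g_S\operatorname{Pf}\Gamma_S$. Choose the metric in which the elementary plane rotations have orthonormal generators. Exactly $2p(2N-2p)$ of them move a given monomial, so $\Delta C=-4p(N-p)C$.

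Normal coordinates at the vacuum are given by $\Gamma=e^{2X}J$. Here $X$ is antisymmetric, with zero diagonal $2\times2$ blocks and

$$X_{ij}=\frac1{\sqrt2}\begin{pmatrix}x_{ij}&y_{ij}\\y_{ij}&-x_{ij}\end{pmatrix},\qquad i<j.$$

Use the sets $S$ containing one Majorana operator from each of four modes and both operators from $p-2$ further modes. To second order, $\operatorname{Pf}\Gamma_S$ is, up to sign, the Pfaffian on the four unpaired operators.

Put $w=\binom{N-4}{p-2}$. An entry of $W$ between coordinates on disjoint pairs of modes is a sum of $4w$ couplings with coefficients $\pm2$. All other entries vanish. Distinct entries in one row involve disjoint sets of couplings, and each coupling affects at most six entries. Thus $\mathbb EW^2=16w(N-2)(N-3)I$ and $v^2\le96w$.

*Conclusion.* In both cases $w=(1+o(1))p(p-1)s^2/N^2$. Apply (B2) with $M=r$ and $\epsilon^5=\ln N/r$. The error is $o(\operatorname{tr}\sqrt{\mathbb EW^2})$. Except with probability $e^{-r}$, the cost and its Hessian in the moving frame are $N^c$-Lipschitz on the group. A net of size $N^{O(r)}$ therefore makes the inequality uniform. The trace of the Hessian is $\Delta C$. Dividing by the Laplace eigenvalue gives, at every local minimum,

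$$-C\ge(2-o(1))\sqrt{r(p-1)/p}\;s .$$

For the upper bound, let $x$ be the list of Bloch vectors or of entries of $\Gamma$. It has norm $O(\sqrt N)$ and lies in a space of dimension $O(r)$. Multilinearity gives $\mathbb E(C(x)-C(x'))^2\le c\,s^2|x-x'|^2/N$. The Sudakov–Fernique inequality yields $\mathbb E\max(-C)\le cs\sqrt r$, and Gaussian concentration finishes the proof. ∎

### C.4 Proof of Proposition 6

Each $O_k$ is an isometry determined before $g^{(k)}$ is used. The vectors $z_k=-O_k^{\mathsf T}g^{(k)}$ are therefore independent standard Gaussians, independent of $\theta^{(n)}$. Every iterate is uniform, so the means $a_j$ do not contribute to the expected gain.

The component of $g^{(k)}$ orthogonal to the range of $O_k$ is centered conditionally on the whole trajectory. Gaussian integration by parts in $z_k$ gives

$$\mathbb E\langle g^{(k)},\Phi(\theta^{(0)})\rangle=-\mathbb E\Big\langle O_kz_k,\ \Phi\Big(\theta^{(k)}+\sqrt h\sum_{l\le k}z_l\Big)\Big\rangle=-\sqrt h\;\mathbb E\operatorname{tr}\big(O_k^{\mathsf T}J_{kh}(\theta^{(k)})\big).$$

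The last expression equals $-\sqrt h\,\mathbb E_\Theta\|J_{kh}\|_*$. Summing with the weights $\alpha_k$ proves the formula. The Riemann sums converge because $\mathbb E_\Theta\|J_t\|_*$ is continuous and decays exponentially. ∎
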